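# Fixed Horizon Covariance Steering in Hilbert Space: Which Terminal Statistics Can Be Reached

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-energy steering of a linear system with additive Gaussian noise and a Hilbert state space. Controls are non-anticipating and may be randomized. For arbitrary input and noise channels, and with no controllability assumption, we determine the closure of the set of reachable terminal laws. This identifies the targets whose error under a Hilbert–Schmidt terminal cost vanishes as the weight grows.

We then give necessary and sufficient conditions for exact reachability in three classes of systems. In the principal class the input acts through the noise channel. In addition, either the two channels coincide, or the system is time-invariant, has bounded input and noise operators, and is null controllable in every positive time. A covariance is then reachable exactly when it dominates a positive multiple of the uncontrolled covariance and is reachable for the linearized covariance dynamics. This covers the one-dimensional heat equation with space-time white noise and localized control. The second class has controllability Gramians with uniformly closed ranges. The third consists of fully actuated groups and self-adjoint semigroups with mildly regular trace-class noise, where the criterion involves the measured quantum relative entropy.

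## I. Introduction

Let $H,U,W$ be separable real Hilbert spaces, and let $w$ be a cylindrical Wiener process on $W$. For a weight $\lambda>0$, the problem studied here is
$$V_\lambda:=\inf_u\ \frac\lambda2\|\Sigma_1-\Sigma_d\|_{\rm HS}^2+\mathbb E\int_0^1|u_t|^2dt \tag{1}$$
subject to
$$dx_t=A_tx_t\,dt+B_tu_t\,dt+G_t\,dw_t,\qquad x_0\sim\mathcal N(0,\Sigma_0).$$
Here $x_0$ is independent of $w$, and $\Sigma_1$ is the covariance of $x_1$. Sial and Halder [1] posed this problem, with an additional state cost, for $H=\mathbb R^n$, $G_t=B_t$ and a controllable pair $(A_t,B_t)$.

Write $\Psi_t$ for the transition operator from time $t$ to time $1$. The terminal state is
$$x_1=\xi+\mathcal Cu+\int_0^1F_t\,dw_t,\qquad \xi=\Psi_0x_0,\quad \mathcal Cu=\int_0^1\Psi_tB_tu_t\,dt,\quad F_t=\Psi_tG_t. \tag{2}$$
Unless more is stated, we use only (2) and the following assumptions.

- **A1.** $\Sigma_0$ and $\Sigma_d$ are covariances, that is, positive semidefinite trace-class operators, and $\Psi_0$ is bounded.
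- **A2.** $\mathcal C$ is bounded from $\mathcal U:=L^2(0,1;U)$ to $H$. This permits boundary control.
- **A3.** $\int_0^1\|F_t\|_{\rm HS}^2dt<\infty$.

A *control* is a random element $u$ of $\mathcal U$, on any probability space carrying $(x_0,w)$, with two properties. Its energy $\mathbb E\|u\|^2$ is finite, and for each $t$ the triple $(x_0,w|_{[0,t]},u|_{[0,t]})$ is independent of the increments of $w$ after $t$. A law or covariance is *reachable* if it is that of $x_1$ for some control.

We call the system *noise-dominated* if $\mathcal Cu=\int_0^1F_t\Theta_tu_t\,dt$ with $\|\Theta_t\|^2\le\kappa$ for some $\kappa>0$. This is the case $B_t=G_t\Theta_t$. The channels are *matched* if $\Theta_t=I$.

*Motivation.* A terminal cost is used in the expectation that a larger weight brings $\Sigma_1$ close to $\Sigma_d$, at a price that stays bounded. For controllable time-invariant systems on $\mathbb R^n$, both hold for every positive definite target [2]. For flexible structures, transport lines and diffusing fields, either can fail. Finite propagation speed hides recent noise from the actuator, and infinitely many affordable modes can require infinite total energy. One therefore needs to know which specifications can be met at all.

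*Related works.* The finite-dimensional theory of exact steering is developed in [2], [3], and terminal costs are treated in [1], [4]. Liu and Tsiotras [5] describe the reachable covariances in finite dimension and discrete time, and give an outer bound in continuous time. Our necessary conditions (12) are of the kind found there. Their sufficiency is in the spirit of Arveson's distance formula [6], although the proof does not use it.

Mahmudov [7] characterizes when all terminal random variables can be approximated in Hilbert space. This corresponds to the case of Theorem 1 in which the conditions are vacuous. For matched channels, energy is a relative entropy [8]. Infinite-dimensional work in that setting includes $h$-transforms [9] and Gaussian entropic transport [10]. Stability of covariance dynamics in Hilbert space is studied in [11]. We know of no earlier exact description of the reachable covariances of a stochastic PDE with different input and noise channels.

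*Contributions.*

- Under A1–A3 alone, causality is the only obstruction to approximate steering, for Gaussian and non-Gaussian targets with finite second moment (Theorem 1). It is the only obstruction to exact steering, for all noise coefficients, precisely when the Gramians have uniformly closed ranges (Theorem 2).
- For the noise-dominated systems described in the abstract, exact reachability is equivalent to a linear test and a positivity condition, with no smallness assumption. The minimum-energy control is unique and linear, and it is the limit of the solutions of (1) (Theorem 3).
- For the fully actuated systems described in the abstract, the criterion is finiteness of a second moment and of a measured relative entropy (Theorem 4).

*Notational preliminaries.* Let $\mathbb S$ be the space of self-adjoint Hilbert–Schmidt operators on $H$, with $\langle P,\Sigma\rangle=\operatorname{tr}(P\Sigma)$. The notation $Z\succ0$ means $Z\succeq cI$ for some $c>0$, and $(a\otimes b)v=\langle b,v\rangle a$. Let $\mathcal U_s\subset\mathcal U$ consist of the functions vanishing before $s$. Put
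$$\mathcal C_s=\mathcal C\,1_{[s,1]},\qquad R_s=\mathcal C_s\mathcal C_s^*,\qquad N_s=\int_s^1F_tF_t^*dt .$$
Thus $R_s$ is the remaining controllability Gramian, and $N_s$ is the covariance of the remaining noise. The least-norm solution of $\mathcal C_sa=v$ is $\mathcal C_s^+v$.

Let $\Pi_s$ be the orthogonal projection onto $\ker R_s$. These projections increase with $s$, are strongly right-continuous, and satisfy $\Pi_1=I$. The image of a law $\mu$ under $\Pi_s$ is written $\Pi_s\mu$. Finally, set
$$L=\Psi_0\Sigma_0^{1/2},\qquad M=LL^*,\qquad \Sigma_f=M+N_0 .$$
The uncontrolled terminal state $x^f$ has law $\mu_f=\mathcal N(0,\Sigma_f)$.

*Organization.* Sec. II solves (1) and derives a dual formula for the steering energy. Sec. III constructs steering controls for general systems. Sec. IV proves the two remaining exact criteria, and Sec. V gives examples. Auxiliary lemmas are in the Appendix.

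## II. Conditions for Optimality

For $\Sigma\in\mathbb S$, let $J(\Sigma)$ be the infimum of the energies of controls with terminal covariance $\Sigma$, with $\inf\emptyset=\infty$. Subtracting the mean of a control preserves the covariance and does not increase the energy. For covariance targets we therefore use centered controls.

Define $\mathcal P=\{P\in\mathbb S:I+\mathcal C^*P\mathcal C\succ0\}$. For $P\in\mathcal P$, put
$$P_t:=P(I+R_tP)^{-1}=P-P\mathcal C_t(I+\mathcal C_t^*P\mathcal C_t)^{-1}\mathcal C_t^*P, \tag{3}$$
$$g(P):=\operatorname{tr}(P_0M)+\int_0^1\operatorname{tr}(F_t^*P_tF_t)\,dt,\qquad u^P:=-\mathcal C^*P_0\xi-\int_0^1\mathcal C_t^*P_tF_t\,dw_t. \tag{4}$$
The control $u^P$ produces
$$x_1=(I+R_0P)^{-1}\xi+\int_0^1(I+R_tP)^{-1}F_t\,dw_t .$$
Denote the covariance of this state by $\Sigma(P)$.

We will also use
$$h(P):=\langle P,\Sigma_f\rangle-g(P),\qquad q(P):=\|\mathcal C^*PL\|_{\rm HS}^2+\int_0^1\|\mathcal C_t^*PF_t\|_{\rm HS}^2dt. \tag{5}$$
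The quadratic form $q$ is defined on all of $\mathbb S$. With $\beta=\|\mathcal C^*P\mathcal C\|$, identity (3) gives
$$h(P)\ge\frac{q(P)}{1+\beta},\qquad\text{and}\qquad h(P)\le\frac{q(P)}{1-\beta}\ \text{ if }\beta<1. \tag{6}$$

**Proposition 1.** *Assume A1–A3.*

*(a) The function $J$ is convex and lower semicontinuous on $\mathbb S$. Its defining infimum is attained when finite, and*
$$J(\Sigma)=\sup_{P\in\mathcal P}\{g(P)-\langle P,\Sigma\rangle\}=\sup_{P\in\mathcal P}\{-\langle P,\Sigma-\Sigma_f\rangle-h(P)\}. \tag{7}$$

*(b) Problem (1) has a solution. All solutions have the same terminal covariance $\Sigma^\lambda$, and $V_\lambda\uparrow J(\Sigma_d)$ as $\lambda\to\infty$.*

*(c) Suppose that $M$ is injective or that the system is noise-dominated. Then the equation*
$$P=\lambda(\Sigma(P)-\Sigma_d) \tag{8}$$
*has exactly one solution $P^\lambda$ in $\mathcal P$, and $u^{P^\lambda}$ is the unique solution of (1).*

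*Proof.* **Part (a).** Mixing the joint laws of $(x_0,w,u)$ for two centered controls gives a control whose energy and terminal covariance are the corresponding averages. Hence $J$ is convex.

Replacing $(x_0,w,u)$ by a Gaussian family with the same second moments also gives a control, since uncorrelated jointly Gaussian variables are independent. Bounded energy bounds $\operatorname{tr}\Sigma_1$, so a Hilbert–Schmidt limit of the resulting covariances is a covariance. Lemma 2, applied to Gaussian controls, now gives lower semicontinuity and attainment.

Put $\hat g(P)=\inf_\Sigma\{J(\Sigma)+\langle P,\Sigma\rangle\}$. The Fenchel–Moreau theorem gives $J(\Sigma)=\sup_{P\in\mathbb S}\{\hat g(P)-\langle P,\Sigma\rangle\}$. By Lemma 1, $\hat g=g$ on $\mathcal P$. If $\langle a,(I+\mathcal C^*P\mathcal C)a\rangle<0$ for some $a$, large independent random multiples of $a$ show that $\hat g(P)=-\infty$. Otherwise $\theta P\in\mathcal P$ for $0<\theta<1$, and concavity gives
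$$g(\theta P)\ge\theta\hat g(P). \tag{9}$$
Letting $\theta\uparrow1$ proves (7).

**Part (b).** The value $V_\lambda$ is the Moreau envelope of $J$ at $\Sigma_d$, and $\Sigma^\lambda$ is the corresponding proximal point. The assertions follow from (a).

**Part (c).** Put $P=\lambda(\Sigma^\lambda-\Sigma_d)$. Then $\Sigma^\lambda$ minimizes $J+\langle P,\cdot\rangle$, so $\hat g(P)$ is finite and $I+\mathcal C^*P\mathcal C\succeq0$. Since $P$ is compact, either $P\in\mathcal P$ or this operator has a null vector $a\ne0$.

In the latter case $v=P\mathcal Ca\ne0$. The control $\theta\langle v,\xi\rangle a$ has $\mathbb E\|u\|^2+\langle P,\Sigma_1\rangle=\langle P,\Sigma_f\rangle+2\theta\langle Mv,v\rangle$. This is unbounded below if $M$ is injective. If the system is noise-dominated, (9) bounds $h(\theta P)$ as $\theta\uparrow1$, contradicting Lemma 3(b).

Thus $P\in\mathcal P$, and Lemma 1 identifies the optimal control as $u^P$. Conversely, a solution of (8) in $\mathcal P$ satisfies $-P\in\partial J(\Sigma(P))$, which forces $\Sigma(P)=\Sigma^\lambda$. ∎

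**Remark 1.** Suppose $\Psi_t$ and $B_t$ are uniformly bounded. Let $m_t$ be the conditional mean of $x_1$ given the past at time $t$, under $u^P$. Then $u_t^P=-B_t^*\Psi_t^*Pm_t$ and $m_t=\Psi_tx_t-R_tPm_t$. Hence $u^P$ is the Riccati feedback
$$u_t^P=-B_t^*\Psi_t^*P_t\Psi_t\,x_t. \tag{10}$$

## III. Construction of Steering Controls

### A. Approximate reachability

After time $s$ the controller cannot affect $\Pi_sx_1$, but the noise still can. The first theorem shows that nothing else obstructs approximate steering.

**Theorem 1.** *Assume A1–A3, and let $\mu$ be a law on $H$ with finite second moment. The following are equivalent.*

1. *$\mu$ is a limit of reachable laws in the 2-Wasserstein distance.*
2. *$\mu$ is a weak limit of reachable laws.*
3. *There are laws $\nu_s$ on $\ker R_s$ such that*
$$\Pi_0\mu=\Pi_0\mu_f,\qquad \Pi_s\mu=\nu_s*\mathcal N(0,\Pi_sN_s\Pi_s)\quad\text{for all }s\in[0,1]. \tag{11}$$

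*Proof.* **Necessity.** Since $\Pi_s\mathcal C_s=0$,
$$\Pi_sx_1=\Pi_s\Big(\xi+\mathcal C1_{[0,s]}u+\int_0^sF_t\,dw_t\Big)+\Pi_s\int_s^1F_t\,dw_t .$$
The two terms are independent, so reachable laws satisfy (11). If $\nu_k*\eta$ converges weakly for a fixed law $\eta$, then $(\nu_k)$ is tight, because the difference of two compact sets is compact. Thus (11) passes to weak limits. This proves $1\Rightarrow2\Rightarrow3$.

**Consistency of the laws $\nu_s$.** Assume (11). Characteristic functions of Gaussian laws do not vanish, so Gaussian convolution factors can be cancelled. It follows that $\nu_0$ is the law of $\Pi_0\xi$, that $\nu_1=\mu$, and that
$$\Pi_s\nu_t=\nu_s*\mathcal N(0,\Pi_s(N_s-N_t)\Pi_s)\qquad(s\le t).$$
Each $\nu_s$ has finite second moment.

**Predicting the noise.** Fix an integer $m$, and put $\delta=1/m$ and $s_j=j\delta$. Give the controller, at time zero, independent Wiener increments on $[-\delta,0]$ and independent uniform random variables. Let $\mathcal F_t$ be generated by these, by $x_0$, and by $w|_{[0,t]}$. Define
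$$\zeta_j=\int_{s_j-\delta}^{s_j}F_{t+\delta}\,dw_t,\qquad 0\le j<m .$$
These vectors are independent, and $\zeta_j$ has covariance $N_{s_j}-N_{s_{j+1}}$. Thus $\zeta_j$ has the law of the noise entering during $[s_j,s_{j+1}]$, but is known at time $s_j$. Extending $F$ by zero, continuity of translations gives
$$\mathbb E\Big|\sum_j\zeta_j-\int_0^1F_t\,dw_t\Big|^2=\int_{\mathbb R}\|F_{t+\delta}-F_t\|_{\rm HS}^2dt=:\epsilon_m\longrightarrow0 .$$

**Building the target.** Set $z_0=\Pi_0\xi$. Suppose $z_j\sim\nu_{s_j}$ has been built from $\xi,\zeta_0,\dots,\zeta_{j-1}$ and the uniform variables. By consistency, $z_j+\Pi_{s_j}\zeta_j$ has law $\Pi_{s_j}\nu_{s_{j+1}}$. Use a fresh uniform variable and a regular conditional distribution to draw $z_{j+1}\sim\nu_{s_{j+1}}$ with
$$\Pi_{s_j}z_{j+1}=z_j+\Pi_{s_j}\zeta_j .$$
Put $e_0=z_1-\xi-\zeta_0$, and $e_j=z_{j+1}-z_j-\zeta_j$ for $j\ge1$. Then $e_j$ is square integrable and $\mathcal F_{s_j}$-measurable, and $\Pi_{s_j}e_j=0$. Moreover,
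$$z_m=\xi+\sum_j\zeta_j+\sum_je_j\sim\mu .$$

**Applying the corrections.** Take $u=\sum_j\mathcal C_{s_j}^*(R_{s_j}+\varepsilon I)^{-1}e_j$. Its $j$th term is known at time $s_j$ and vanishes before it, so $u$ is a control. Since $e_j\perp\ker R_{s_j}$, dominated convergence gives $\mathcal Cu\to\sum_je_j$ in mean square as $\varepsilon\downarrow0$. Therefore $\mathbb E|x_1-z_m|^2\to\epsilon_m$. Letting $m\to\infty$ proves $3\Rightarrow1$. ∎

**Corollary 1.** *Under A1–A3, $\|\Sigma^\lambda-\Sigma_d\|_{\rm HS}\to0$ as $\lambda\to\infty$ if and only if*
$$\Pi_0(\Sigma_d-\Sigma_f)\Pi_0=0,\qquad \Pi_s(\Sigma_d-N_s)\Pi_s\succeq0\quad\text{for all }s\in[0,1]. \tag{12}$$
*The covariances satisfying (12) form the trace-norm closure of the reachable covariances.*

*Proof.* Reachable covariances satisfy (12), and (12) is preserved by Hilbert–Schmidt limits. If $\Sigma_d$ satisfies (12), then $\mathcal N(0,\Sigma_d)$ satisfies (11). Wasserstein convergence implies trace-norm convergence of covariances. Finally, for every reachable $\Sigma$,
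$$\|\Sigma^\lambda-\Sigma_d\|_{\rm HS}^2\le\|\Sigma-\Sigma_d\|_{\rm HS}^2+2J(\Sigma)/\lambda .\qquad∎$$

In finite dimension, a convex set contains the relative interior of its closure. Every relative interior point of the set (12) is then exactly reachable, for any time-varying system.

### B. When the closure is reached exactly

**Theorem 2.** *Assume A1–A3. Suppose that, for some $c>0$,*
$$R_s\succeq c(I-\Pi_s)\quad\text{for all }s\in[0,1]. \tag{13}$$
*Then every law $\mu$ with finite second moment that satisfies (11) is reachable, with energy at most*
$$\frac2c\Big(\int|x|^2d\mu+\operatorname{tr}\Sigma_f\Big).$$
*Conversely, suppose (13) fails for every $c>0$. Then, with $\Sigma_0=0$ and $W=\ell^2$, there is a coefficient $F$ satisfying A3 for which the zero covariance satisfies (12) but is not reachable.*

*Proof.* **Sufficiency.** In the preceding construction put $y=\sum_je_j$, and write $y=\sum_jd_j$, where
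$$d_0=\mathbb E[y\mid\mathcal F_0],\qquad d_j=\mathbb E[y\mid\mathcal F_{s_j}]-\mathbb E[y\mid\mathcal F_{s_{j-1}}]\quad(1\le j<m).$$
The vector $\Pi_{s_j}y=\sum_{i<j}\Pi_{s_j}e_i$ is zero for $j=0$, and is $\mathcal F_{s_{j-1}}$-measurable otherwise. Hence $\Pi_{s_j}d_j=0$.

By (13), $u=\sum_j\mathcal C_{s_j}^+d_j$ is a control with $\mathcal Cu=y$. Orthogonality of martingale differences gives $\mathbb E\|u\|^2\le\mathbb E|y|^2/c$. Since $y$ is the difference of vectors with laws $\mu$ and $\mu_f$, the stated energy bound holds for every $m$. Also $\mathbb E|x_1-z_m|^2=\epsilon_m$. Lemma 2 now gives a control reaching $\mu$.

**Converse.** Choose $s_k<1$ and unit vectors $v_k\perp\ker R_{s_k}$ with $\langle R_{s_k}v_k,v_k\rangle\le4^{-k}$. By right-continuity, there is $t_k>s_k$ with $|(I-\Pi_{t_k})v_k|^2\ge1/2$. Let the $k$th column of $F_t$ be
$$f_{k,t}=\Big(\frac{2^{-k}}{t_k-s_k}\Big)^{1/2}1_{(s_k,t_k)}(t)\,(I-\Pi_t)v_k .$$
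Then A3 holds and $\Pi_sF_t=0$ for $s\le t$, so zero satisfies (12).

If zero were reachable, Lemma 1(a) would give $F_t=-\mathcal C_tK_t$ with $\int\|K_t\|_{\rm HS}^2dt<\infty$. Pairing the $k$th column with $v_k$ gives instead
$$\int\|K_t\|_{\rm HS}^2dt\ge\sum_k4^k\int\langle f_{k,t},v_k\rangle^2dt\ge\sum_k2^{k-2}=\infty.\qquad∎$$

Condition (13) holds whenever $\mathcal C$ is bounded below, as in Sec. V-A. It fails if $\mathcal C\ne0$ and $s\mapsto R_s$ is norm continuous, so it is a property of infinite-dimensional systems.

## IV. Exact Covariance Steering

### A. Noise-dominated systems

For $\Delta\in\mathbb S$, define
$$\|\Delta\|_*=\sup\{|\langle P,\Delta\rangle|:P\in\mathbb S,\ q(P)\le1\}\in[0,\infty].$$

Finiteness of this norm is a linear reachability condition. To see this, suppose $\Psi_t$ and $B_t$ are uniformly bounded, and let $\Sigma_t^f$ be the uncontrolled covariance at time $t$. Fubini's theorem gives
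$$q(P)=\int_0^1\|B_t^*\Psi_t^*P\Psi_t(\Sigma_t^f)^{1/2}\|_{\rm HS}^2dt .$$
By the Riesz representation theorem, $\|\Delta\|_*<\infty$ exactly when $\Delta$ is the terminal value of a mild solution of
$$\dot\Delta_t=A_t\Delta_t+\Delta_tA_t^*+B_t\Gamma_t(\Sigma_t^f)^{1/2}+(\Sigma_t^f)^{1/2}\Gamma_t^*B_t^*,\qquad\Delta_0=0, \tag{14}$$
with $\int\|\Gamma_t\|_{\rm HS}^2dt<\infty$. Equation (14) is the covariance equation linearized at zero feedback gain.

**Theorem 3.** *Assume A1–A3. Suppose the system is noise-dominated and one of the following holds.*

- *(i) The channels are matched.*
- *(ii) The coefficients are constant, $A$ generates a $C_0$-semigroup, $G$ and $B=G\Theta$ are bounded, and $(A,B)$ is null controllable in every positive time.*

*Then a covariance $\Sigma$ is reachable if and only if*
$$\Sigma\succeq c\,\Sigma_f\ \text{ for some }c>0,\qquad\text{and}\qquad\|\Sigma-\Sigma_f\|_*<\infty. \tag{15}$$
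*In that case the minimum-energy control is unique and is a linear function of $(x_0,w)$, so no randomization is needed. It is the mean-square limit, as $\lambda\to\infty$, of the solutions of (1) with $\Sigma_d=\Sigma$.*

We will write $\Sigma$ as a convex combination of two reachable perturbations of $\Sigma_f$. One is small but may have infinite rank. The other has finite rank but may be large.

*Proof.* Put $\Delta=\Sigma-\Sigma_f$ and $\gamma=\sqrt{2\kappa}$. By Lemma 3(a), $\|\mathcal C^*P\mathcal C\|\le\gamma\sqrt{q(P)}$.

**Necessity.** Suppose $J=J(\Sigma)<\infty$. If $q(P)\le1/(4\gamma^2)$, then $\pm P\in\mathcal P$, and (6)–(7) give $|\langle P,\Delta\rangle|\le J+1/(2\gamma^2)$. Hence $\|\Delta\|_*<\infty$.

Fix $v\in H$, and write $\sigma=\langle\Sigma v,v\rangle$, $n_t=\langle N_tv,v\rangle$ and $r_t=\langle R_tv,v\rangle$. Noise domination gives $r_t\le\kappa n_t$. Taking $P=p\,v\otimes v$ in (7), with $p>0$, we obtain
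$$J+p\sigma\ge\int_0^1\frac{-p\,\dot n_t}{1+pr_t}\,dt\ge\frac1\kappa\log(1+p\kappa n_0).$$
Choose $p=1/(\kappa\sigma)$, or let $p\to\infty$ if $\sigma=0$. This gives $n_0\le e^{\kappa J+1}\sigma$. Since $x^f=x_1-\mathcal Cu$,
$$\langle\Sigma_fv,v\rangle^{1/2}\le\sqrt\sigma+\sqrt{Jr_0}\le\Big(1+\sqrt{\kappa Je^{\kappa J+1}}\Big)\sqrt\sigma .$$
The constant does not depend on $v$, so (15) holds.

**Small perturbations.** If $\|\Delta'\|_*\le1/\gamma$, then (6)–(7), with $y=\sqrt{q(P)}$, give
$$J(\Sigma_f+\Delta')\le\sup_{y\ge0}\Big(\frac y\gamma-\frac{y^2}{1+\gamma y}\Big)\le\frac1{\gamma^2}. \tag{16}$$

**Two structural properties.** Let $\mathcal E_s=H\oplus L^2(0,s;W)$, regarded as a subspace of $\mathcal E_1$. Define
$$X(e,f)=Le+\int_0^1F_tf_t\,dt,\qquad\text{so that }XX^*=\Sigma_f .$$
We use the following properties:
$$\operatorname{ran}\mathcal C_s=\operatorname{ran}\mathcal C\ \ (s<1),\qquad \bigcup_{s<1}(\ker X\cap\mathcal E_s)\text{ is dense in }\ker X. \tag{17}$$
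In case (ii) they hold by Lemma 4.

In case (i), the identities (22) give
$$g(P)=\operatorname{tr}(P_0M)+\log\det(I+R_0P),\qquad q(P)=\operatorname{tr}\big(PR_0P(M+\tfrac12R_0)\big).$$
Thus $\mathcal P$, $g$, $q$, $\Sigma_f$ and, by (7), $J$ depend only on $(M,R_0)$. To prove a statement about $J$, we may replace the system by the matched system with $U=W=H$ and $F_t=R_0^{1/2}$. For that system the first property in (17) is immediate. The second follows by replacing $f_t$ with $s^{-1}f_{t/s}1_{[0,s]}(t)$ and letting $s\uparrow1$.

**Finite-rank approximation.** Call an operator *elementary* if it is a finite sum
$$\Delta'=\sum_i(\rho_i\otimes\eta_i+\eta_i\otimes\rho_i),$$
where $\rho_i\in\operatorname{ran}\mathcal C$ and $\rho_i,\eta_i\in X\mathcal E_{s_0}$ for some $s_0<1$. We claim that every $\Delta$ with $\|\Delta\|_*<\infty$ is a $\|\cdot\|_*$-limit of elementary operators.

Let $\mathcal K$ be the Hilbert space of pairs $(K^0,(K_t))$, where $K^0:H\to\mathcal U$ is Hilbert–Schmidt and $K_t:W\to\mathcal U_t$ is square integrable in Hilbert–Schmidt norm. The map
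$$T:\mathbb S\to\mathcal K,\qquad TP=(\mathcal C^*PL,(\mathcal C_t^*PF_t)),$$
is bounded and satisfies $\|TP\|^2=q(P)$. Hence $\|T^*K\|_*\le\|K\|$ for all $K$. By the Riesz theorem, $\Delta=T^*K$ for some $K$.

Rectangles exhaust the triangle $\{0<t<t'<1\}$. Therefore $\mathcal K$ is the closed span of the pairs $(b\otimes e,(b\otimes f_t))$, with $f$ supported in $[0,s]$, $b$ supported in $[s,s']$, and $0\le s<s'<1$. The image of such a pair under $T^*$ is $\frac12(\rho\otimes\eta+\eta\otimes\rho)$, where
$$\rho=\mathcal Cb=X(0,\Theta b),\qquad \eta=X(e,f).$$
This operator is elementary, which proves the claim.

**Reaching elementary perturbations.** Let $\Delta'$ be elementary, with $\Sigma_f+\Delta'\succeq c'\Sigma_f$ for some $c'\in(0,1)$. We first show that
$$\Sigma_f-N_s+\Delta'\succeq0\quad\text{for some }s<1. \tag{18}$$

Write $\Delta'=XZSZ^*X^*$, where $Z:\mathbb R^d\to\mathcal E_{s_0}$ and $S$ is a symmetric matrix. For $s\in[s_0,1]$, obtain $Z_s$ by subtracting from each column of $Z$ its projection onto $\ker X\cap\mathcal E_s$. Then $XZ_s=XZ$ and $\operatorname{ran}Z_s\subset\mathcal E_s$. By (17), $Z_s\to Z_1$ in norm as $s\uparrow1$.

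The hypothesis says that $X\big((1-c')I+Z_1SZ_1^*\big)X^*\succeq0$. Since $\operatorname{ran}Z_1$ lies in the closure of $\operatorname{ran}X^*$, it follows that $Z_1SZ_1^*\succeq-(1-c')I$. Consequently $Z_sSZ_s^*\succeq-I_s$ for $s$ near $1$, where $I_s$ is the projection onto $\mathcal E_s$. Since $XI_sX^*=\Sigma_f-N_s$, this proves (18).

Fix such an $s$. The vector $y=\xi+\int_0^sF_t\,dw_t$ is known at time $s$ and has covariance $\Sigma_f-N_s$. Let $\Pi$ project onto the orthogonal complement of the finitely many $\rho_i$. Then $\Pi\Delta'\Pi=0$. By (18) and conditional sampling, we can therefore draw at time $s$ a vector
$$y'\sim\mathcal N(0,\Sigma_f-N_s+\Delta')\qquad\text{with }\Pi y'=\Pi y .$$
The difference $y'-y$ lies in the span of the $\rho_i$. By (17), this is a finite-dimensional subspace of $\operatorname{ran}\mathcal C_s$. Hence $u=\mathcal C_s^+(y'-y)$ has finite energy. It gives $x_1=y'+\int_s^1F_t\,dw_t$, whose covariance is $\Sigma_f+\Delta'$.

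**Sufficiency.** Assume (15) with $c<1$, and put $\theta=1-c/2$. Then $\Delta/\theta\succeq-\frac{1-c}{\theta}\Sigma_f$, and $\frac{1-c}\theta<1$. Choose an elementary $\Delta'$ for which $\varepsilon=\|\Delta/\theta-\Delta'\|_*$ satisfies
$$\sqrt\kappa\,\varepsilon<1-\frac{1-c}\theta,\qquad\frac{\theta\varepsilon}{1-\theta}\le\frac1{2\gamma}.$$
By Lemma 3(c) and the preceding step, $\Sigma_f+\Delta'$ is reachable. For any $E\in\mathbb S$,
$$\Sigma+E=\theta(\Sigma_f+\Delta')+(1-\theta)\Big(\Sigma_f+\frac{\Delta-\theta\Delta'+E}{1-\theta}\Big).$$
Put $r=(1-\theta)/(2\gamma)$. Convexity and (16) give a finite constant $C$ such that
$$J(\Sigma+E)\le C\qquad\text{whenever }\|E\|_*\le r. \tag{19}$$
In particular, $\Sigma$ is reachable.

**The optimal control.** We now work with the original system in both cases. Take $\Sigma_d=\Sigma$ and let $P=P^\lambda$. Then
$$g(P)-\langle P,\Sigma\rangle=J(\Sigma^\lambda)+\lambda\|\Sigma^\lambda-\Sigma\|_{\rm HS}^2\ge V_\lambda\ge0 .$$
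By (7) and (19), $-\langle P,E\rangle\le C$ whenever $\|E\|_*\le r$. If $TP\ne0$, choose $E=-rT^*TP/\|TP\|$. This gives $\sqrt{q(P)}\le C/r$, and hence
$$h(P)\le-\langle P,\Delta\rangle\le C\|\Delta\|_*/r .$$
Lemma 3(b) now provides $c''>0$, independent of $\lambda$, with $I+\mathcal C^*P^\lambda\mathcal C\succeq c''I$. If $u$ is any minimum-energy control for $\Sigma$, Lemma 1(b) yields
$$c''\,\mathbb E\|u-u^{P^\lambda}\|^2\le J(\Sigma)-V_\lambda\longrightarrow0 .$$
Each $u^{P^\lambda}$ is a fixed linear function of $(x_0,w)$. The remaining assertions follow. ∎

**Remark 2.** For matched channels, $q(P)$ lies between one half of $\operatorname{tr}(PR_0P\Sigma_f)$ and this trace. The linear test then reads
$$\Sigma-\Sigma_f=R_0^{1/2}K\Sigma_f^{1/2}+\Sigma_f^{1/2}K^*R_0^{1/2}\quad\text{for some Hilbert–Schmidt }K .$$
If also $M\preceq CR_0$, condition (15) becomes the Feldman–Hájek condition [12] for equivalence of $\mathcal N(0,\Sigma)$ and $\mu_f$. For different channels, equivalence is not enough, as Sec. V-B shows.

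### B. Fully actuated systems

When the input is stronger than the noise, a reachable $\Sigma$ need not dominate any multiple of $\Sigma_f$. For covariances $D$ and $\Sigma$, define the *measured relative entropy*
$$\mathfrak D(D\|\Sigma)=\sup_{(e_k)}\sum_k\Big(d_k\log\frac{d_k}{\sigma_k}-d_k+\sigma_k\Big),\qquad d_k=\langle De_k,e_k\rangle,\quad\sigma_k=\langle\Sigma e_k,e_k\rangle .$$
The supremum runs over orthonormal bases. A summand equals $\sigma_k$ if $d_k=0$, and is infinite if $\sigma_k=0<d_k$. This quantity comes from quantum information theory. The variational expression used below is due, for matrices, to Berta, Fawzi and Tomamichel [13].

**Theorem 4.** *Let the coefficients be constant, with $B=I$ and $G$ Hilbert–Schmidt, and put $D=GG^*$. Suppose that either $A$ generates a $C_0$-group, in which case put $\Lambda=I$, or $A$ is self-adjoint and bounded above, in which case put $\Lambda=I+|A|$. Assume A1 and*
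$$\int_0^1\|(e^{\tau A}-I)G\|_{\rm HS}^2\,\frac{d\tau}\tau<\infty. \tag{20}$$
*Then a covariance $\Sigma$ is reachable if and only if*
$$\operatorname{tr}(\Lambda\Sigma)<\infty\qquad\text{and}\qquad\mathfrak D(D\|\Sigma)<\infty .$$
*If $\operatorname{tr}(D\log D)>-\infty$, the second condition is equivalent to $\operatorname{tr}(D\log\Sigma)>-\infty$.*

Here $\operatorname{tr}(\Lambda\Sigma)=\|\Lambda^{1/2}\Sigma^{1/2}\|_{\rm HS}^2$. The last trace is computed in an eigenbasis of $\Sigma$, with $0\log0=0$.

*Proof.* **A model system.** First take $A=0$ and $\Sigma_0=0$. Then $R_t=(1-t)I$, and (7) becomes
$$J(\Sigma)=\sup_{P\in\mathbb S,\ I+P\succ0}\{\operatorname{tr}(D\log(I+P))-\operatorname{tr}(P\Sigma)\}=\mathfrak D(D\|\Sigma).$$
For the last equality, fix an eigenbasis of $P$ and maximize over its eigenvalues, finitely many at a time.

By Lemma 1(a), reachability for this model implies the existence of Hilbert–Schmidt operators $Y_t$ with
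$$\int_0^1Y_tY_t^*dt\preceq\Sigma,\qquad\int_0^1\frac{\|Y_t-G\|_{\rm HS}^2}{1-t}\,dt<\infty. \tag{21}$$
Conversely, given (21), let $\zeta$ be an independent centered Gaussian vector with covariance $\Sigma-\int Y_tY_t^*dt$. The control $\mathcal C^+\zeta+\int\mathcal C_t^+(Y_t-G)\,dw_t$ reaches $\Sigma$. Thus (21) is solvable exactly when $\mathfrak D(D\|\Sigma)<\infty$.

**Comparison with the given system.** Up to constant factors independent of $t$ and $v$,
$$\|\mathcal C_t^+v\|^2=|R_t^{-1/2}v|^2\asymp\frac{|v|^2}{1-t}+|\Lambda^{1/2}v|^2 .$$
For a group, this follows from $R_t\asymp(1-t)I$. For self-adjoint $A$, it follows from the spectral theorem and the estimate
$$\Big(\int_0^\tau e^{2\alpha r}dr\Big)^{-1}\asymp\frac1\tau+1+|\alpha|,$$
valid for $\tau\le1$ and $\alpha$ bounded above. In both cases $\Lambda^{1/2}e^A$ and $\Lambda^{1/2}R_0^{1/2}$ are bounded, and $\operatorname{tr}(\Lambda\Sigma_f)<\infty$.

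Suppose $\Sigma$ is reachable. From $x_1=x^f+\mathcal Cu$ we get $\operatorname{tr}(\Lambda\Sigma)<\infty$. Lemma 1(a) gives $Y_t$ with $\int Y_tY_t^*dt\preceq\Sigma$ and $\int\|Y_t-F_t\|_{\rm HS}^2/(1-t)\,dt<\infty$. Together with (20), this gives (21).

Conversely, suppose (21) holds and $\operatorname{tr}(\Lambda\Sigma)<\infty$. Then
$$\int_0^1\|\Lambda^{1/2}(Y_t-F_t)\|_{\rm HS}^2dt\le2\operatorname{tr}(\Lambda\Sigma)+2\operatorname{tr}(\Lambda\Sigma_f)<\infty .$$
With $\zeta$ as above, the comparison and (20) show that
$$u=\mathcal C^+(\zeta-\xi)+\int_0^1\mathcal C_t^+(Y_t-F_t)\,dw_t$$
has finite energy. It produces $x_1=\zeta+\int Y_t\,dw_t$, whose covariance is $\Sigma$. The final assertion is Lemma 5. ∎

## V. Examples

### A. Transport line with boundary control

On $0<z<1$, take $\partial_tx+\partial_zx=\dot w_t$ with scalar noise, and $x(t,0)=u_t$. Then
$$x_1(z)=u_{1-z}+w_1-w_{1-z}.$$
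The map $\mathcal C$ is unitary, so Theorem 2 applies. With $\tau=1-s$, the projection $\Pi_s$ is restriction to $(\tau,1)$, where $N_s$ has constant kernel $\tau$. Hence a covariance $\Sigma$ is reachable exactly when
$$\langle\Sigma v,v\rangle\ge\tau\Big(\int v\Big)^2\quad\text{for all }\tau\in(0,1)\text{ and }v\in L^2(\tau,1).$$

Consider the kernel $\sigma^2e^{-b|z-z'|}$. On an interval of length $\ell$, the constant function $1$ has squared Cameron–Martin norm $(1+b\ell/2)/\sigma^2$. The condition becomes $\sigma^2\ge\tau(1+b(1-\tau)/2)$ for all $\tau$. For $b\ge2$, this target is therefore reachable if and only if
$$\sigma^2\ge\frac{(b+2)^2}{8b}.$$

### B. Heat equation with white noise and localized control

Let $\mathcal O=(0,\pi)$, and let $A=\partial_z^2$ with Dirichlet conditions. Take $G=I$ and $B=1_\omega$ for a proper nonempty open subinterval $\omega$. Start from the stationary covariance $\Sigma_0=\Sigma_f=(-2A)^{-1}$. The pair $(A,B)$ is null controllable in every positive time [14]. Also $\Pi_s=0$ for $s<1$, so every covariance is approximately reachable.

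By Theorem 3, $\Sigma$ is exactly reachable if and only if two conditions hold. First, $\Sigma\succeq c\Sigma_f$ for some $c>0$. Second, the kernel of $\Sigma-\Sigma_f$ is the terminal value of
$$\partial_tk=(\partial_z^2+\partial_{z'}^2)k+1_\omega(z)m_t(z,z')+1_\omega(z')m_t(z',z),$$
with zero initial and boundary data, for some $m\in L^2((0,1)\times\omega;H_0^1(\mathcal O))$.

Any smooth symmetric kernel $\Delta$ compactly supported in $(\omega\times\mathcal O)\cup(\mathcal O\times\omega)$ passes the linear test. Indeed, take $k=t\Delta$ and split its source by a partition of unity. Thus $\Sigma_f+\Delta$ is reachable whenever it dominates a positive multiple of $\Sigma_f$, however large $\Delta$ is.

On the other hand, interior parabolic regularity forces every reachable perturbation to be smooth on $(\mathcal O\setminus\bar\omega)^2$. For $\Sigma=(2(I-A))^{-1}$ we have $A(\Sigma-\Sigma_f)=\Sigma$, whose kernel has a corner on the diagonal. This target is not reachable, although its Gaussian law is equivalent to $\mu_f$.

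### C. Heat equation with colored noise and distributed control

Keep $A$, and take $B=I$. In the sine basis, let $D$ have eigenvalues $k^{-a}$ with $a>1$, and let $\Sigma$ have eigenvalues $\exp(-k^b)$ with $b>0$. Both (20) and the entropy assumption follow from $\sum_kk^{-a}\log(1+k)<\infty$. By Theorem 4, $\Sigma$ is reachable if and only if $b<a-1$.

## VI. Concluding Remarks

For every system satisfying A1–A3, the error in (1) vanishes with growing weight exactly under the causal inequalities (12). The optimal cost stays bounded exactly when the supremum (7) is finite. Theorems 2–4 make the latter condition explicit for three classes of systems. Outside those classes we have only the variational test (7). An explicit criterion for the multidimensional wave equation with localized control and a different noise channel would be a natural next step.

## Appendix: Auxiliary Lemmas

**Lemma 1.** *(a) Every control decomposes as*
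$$u=\mathbb E[u\mid x_0]+\int_0^1K_t\,dw_t+u^\perp .$$
*Here $K_t:W\to\mathcal U_t$ is deterministic, $\int\|K_t\|_{\rm HS}^2dt\le\mathbb E\|u\|^2$, and $u^\perp$ is orthogonal to all square-integrable functions of $x_0$ and all Wiener integrals. The operators $Y_t=F_t+\mathcal CK_t$ satisfy $\int Y_tY_t^*dt\preceq\Sigma_1$. Conversely, $\int K_t\,dw_t$ is a control for every such square-integrable family $K_t$.*

*(b) For $P\in\mathcal P$ and a centered control $u$,*
$$\mathbb E\|u\|^2+\langle P,\Sigma_1\rangle=g(P)+\mathbb E\big\langle u-u^P,(I+\mathcal C^*P\mathcal C)(u-u^P)\big\rangle .$$

*Proof.* Project $u$ orthogonally onto the functions of $x_0$ and onto the Wiener integrals. Non-anticipation gives $1_{[0,s]}K_t=0$ for almost every $t>s$. Taking all rational $s$ shows that $K_t$ maps into $\mathcal U_t$. The three corresponding parts of $x_1$ are uncorrelated, which gives the covariance inequality. For the converse, the restriction of $\int K_t\,dw_t$ to $[0,s]$ depends only on $w|_{[0,s]}$.

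The left side of (b) splits over the same three parts. For $f\in H$, the function
$$a\mapsto\|a\|^2+\langle f+\mathcal Ca,P(f+\mathcal Ca)\rangle$$
on $\mathcal U_t$ has minimum $\langle f,P_tf\rangle$, attained at $a=-\mathcal C_t^*P_tf$. Complete the square for $f=\xi$ at $t=0$, and for each column of $F_t$. Adding the results proves (b). ∎

**Lemma 2.** *Let $u^k$ be controls with $\limsup_k\mathbb E\|u^k\|^2\le C$, and let $\mu$ be a law on $H$. Suppose that, for each $v\in H$, the variable $\langle v,x_1^k\rangle$ converges in law to the corresponding marginal of $\mu$. Then $\mu$ is reachable with energy at most $C$.*

*Proof.* Represent $u^k$ by its coordinates in an orthonormal basis, as an element of $\mathbb R^{\mathbb N}$, and represent $w$ in $C[0,1]^{\mathbb N}$. The laws of $(x_0,w,x^f,u^k)$ are tight, and the joint law of the first three components is fixed. Pass to a weakly convergent subsequence, with limit $(x_0,w,x^f,u)$. Fatou's lemma gives $\mathbb E\|u\|^2\le C$.

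For any $a\in\mathcal U$, truncating the expansion of $a$ changes $\langle a,u^k\rangle$ by an amount that is small in mean square, uniformly in $k$. Hence finitely many such functionals converge in law jointly with $(x_0,w,x^f)$. Taking $a$ supported in $[0,t]$ shows that non-anticipation passes to the limit. Taking $a=\mathcal C^*v$ shows that $x^f+\mathcal Cu$ has the one-dimensional marginals of $\mu$, and hence has law $\mu$. ∎

**Lemma 3.** *For a noise-dominated system, the following hold.*

*(a) $\|\mathcal C^*P\mathcal C\|_{\rm HS}^2\le2\kappa\,q(P)$ for $P\in\mathbb S$.*

*(b) $h(P)\ge\kappa^{-1}\sum_i(\beta_i-\log(1+\beta_i))$ for $P\in\mathcal P$, where the $\beta_i$ are the eigenvalues of $\mathcal C^*P\mathcal C$.*

*(c) $\pm\Delta\preceq\sqrt\kappa\,\|\Delta\|_*\Sigma_f$ whenever $\|\Delta\|_*<\infty$.*

*Proof.* Put $C_t=F_t\Theta_t$. Then $-\dot R_t=C_tC_t^*\preceq\kappa F_tF_t^*$, with the derivative taken in trace norm almost everywhere. Differentiating $\operatorname{tr}(PR_tPR_t)$ and, for $P\in\mathcal P$, the Fredholm determinant gives
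$$\int_0^1\operatorname{tr}(C_t^*PR_tPC_t)\,dt=\tfrac12\operatorname{tr}(PR_0PR_0),\qquad\int_0^1\operatorname{tr}(C_t^*P_tC_t)\,dt=\log\det(I+R_0P). \tag{22}$$
The first identity proves (a). By (3), $P-P_t\succeq0$. Therefore
$$\kappa h(P)\ge\int_0^1\operatorname{tr}(C_t^*(P-P_t)C_t)\,dt=\operatorname{tr}(R_0P)-\log\det(I+R_0P),$$
which is (b). For (c), use $q(v\otimes v)\le\langle R_0v,v\rangle\langle\Sigma_fv,v\rangle\le\kappa\langle\Sigma_fv,v\rangle^2$. ∎

**Lemma 4.** *Hypothesis (ii) of Theorem 3 implies (17).*

*Proof.* The first property is the known time invariance of the reachable space [15]. Indeed, $\mathcal Ca=e^{(1-s)A}y+\mathcal C_sa$ for some $y\in H$. Null controllability in time $1-s$ puts the first term in $\operatorname{ran}\mathcal C_s$.

For the second property, let $(e,f)\in\ker X$. The continuous mild solution of
$$\dot y=Ay+Gf,\qquad y(0)=\Sigma_0^{1/2}e,$$
has $y(1)=0$. For $\delta<1/2$, let $a^\delta$ be the least-norm input that steers $y(0)-y(\delta)$ to zero in time $1/2$, extended by zero. The least-norm null control depends boundedly on the initial state, by the closed graph theorem. Hence $a^\delta\to0$ as $\delta\downarrow0$. Put
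$$f_t^\delta=f_{t+\delta}1_{[0,1-\delta]}(t)+\Theta a_t^\delta .$$
By superposition, the solution starting at $y(0)$ with input $Gf^\delta$ vanishes from time $1-\delta$ onward. Thus $(e,f^\delta)\in\ker X\cap\mathcal E_{1-\delta}$, and $f^\delta\to f$ in $L^2$. ∎

**Lemma 5.** *Let $D=GG^*$ and $\Sigma$ be covariances, with $\operatorname{tr}(D\log D)>-\infty$. Then $\mathfrak D(D\|\Sigma)<\infty$ if and only if $\operatorname{tr}(D\log\Sigma)>-\infty$.*

*Proof.* After a common rescaling, assume $D,\Sigma\preceq I$. The choice $Y_t=1_{(1-t,\infty)}(\Sigma)\,G$ satisfies
$$\int_0^1Y_tY_t^*dt\preceq\Sigma,\qquad\int_0^1\frac{\|Y_t-G\|_{\rm HS}^2}{1-t}\,dt=-\operatorname{tr}(D\log\Sigma).$$
By the criterion (21), this proves the "if" direction.

For the converse we use a weighted form of the pinching argument [16]. Finiteness of $\mathfrak D$ implies $\ker\Sigma\subset\ker D$. Let $E_j$ be the spectral projection of $\Sigma$ for $(e^{-j-1},e^{-j}]$. Fix $m$, and define
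$$\Xi=\sum_{j=0}^mjE_j,\qquad P=\sum_{j=0}^me^{j/2}E_jDE_j,\qquad\Omega=e^{-\Xi/4}(I+P).$$
The finite-rank operators $\Xi$ and $P$ commute, and $\operatorname{tr}(P\Sigma)\le\operatorname{tr}D$. With $E=I-\sum_{j\le m}E_j$, the Cauchy–Schwarz inequality gives
$$\langle Dv,v\rangle\le\Big(|Ev|+\sum_{j\le m}|D^{1/2}E_jv|\Big)^2\le\Big(1+\sum_{j\ge0}e^{-j/4}\Big)\langle\Omega v,v\rangle\le6\langle\Omega v,v\rangle .$$

Let $f_i$ be orthonormal eigenvectors of $D$ with eigenvalues $\delta_i>0$. Since $\delta_if_i\otimes f_i\preceq6\Omega$, we have $\langle\Omega^{-1}f_i,f_i\rangle\le6/\delta_i$. Jensen's inequality gives $\langle(\log\Omega)f_i,f_i\rangle\ge\log(\delta_i/6)$. Substituting $P$ in the variational formula for $\mathfrak D$ yields
$$\mathfrak D(D\|\Sigma)\ge\frac14\sum_{j\le m}j\operatorname{tr}(DE_j)+\sum_i\delta_i\log\frac{\delta_i}6-\operatorname{tr}D .$$
Letting $m\to\infty$ shows that $\sum_jj\operatorname{tr}(DE_j)<\infty$. Hence $\operatorname{tr}(D\log\Sigma)>-\infty$. ∎
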